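# A Half Bandwidth–Delay Law for Convex Price Averaging in Random Early Marking

Claude

*Autonomous unpublished manuscript*

Abstract— **In the enhanced Random Early Marking (REM) algorithm of Athuraliya, Lapsley and Low, each link computes its price from a weighted average of its past prices. We ask how small the weights can make the equilibrium backlog while the linearized system remains stable. Delays are constant and the routing matrix has full rank. For logarithmic utilities and nonnegative weights, the worst-case answer is half the bandwidth–delay product. This level can be approached at every link of every network. It cannot be reached on a single link with a common round trip time, however long the memory. For networks with uniform delay and common nonnegative weights we extend the lower bound and find all optimal weights. The proof rests on a polynomial inequality in which a sign condition replaces the usual bound on the degree. Signed weights escape the limit: with a common round trip time, they can make the backlog independent of the price if and only if their memory exceeds two round trips.**

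Keywords—**Optimization flow control, REM, price averaging, feedback delay, backlog, stability**

## I. INTRODUCTION

Random Early Marking (REM) implements a dual gradient algorithm for utility maximization [2]. In its original form a link's price is a fixed multiple of its backlog. Feedback delay limits that multiple, so a positive price requires a standing queue. Athuraliya, Lapsley and Low [1] added an average over past prices to speed up convergence, and noticed in simulation that it also reduced the buffer requirement. The purpose of this paper is to determine how much of the standing queue averaging can remove.

The answer has two parts. First, nonnegative weights can bring the backlog down towards half the bandwidth–delay product, and in general no further. When delay is uniform and the links share their weights, the optimal weights are exactly those confined to the last round trip and symmetric about its midpoint. Second, longer memory does help if weights may be negative. On a single link we find the exact exchange rate between memory and backlog.

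The closest works concern particular update rules. Levin and May [3] found the stability boundary without averaging, and [4], [5] prove the corresponding π/2 gain condition for networks in continuous time. In our terms these give a backlog of 2/π times the bandwidth–delay product. Exact boundaries are also known for some other special recursions, e.g., [6], [7]. Our necessary condition is sharp and covers all nonnegative weights at once, and we know of no earlier one that does. In optimization, [8] gives the order of the unavoidable slowdown due to delay, and [9] limits the benefit of averaging the output of undelayed gradient descent. Neither determines the stability limit when the average is fed back.

The design that approaches our bound uses a known idea, which is to pair a delayed gradient with the iterate that produced it, as in Smith's predictor [10] and in [11]. It is also well known that integral action can remove a standing queue [12], [13]. What we add there is the exact memory it needs.

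Section II describes the model. Section III proves the bounds, Section IV gives examples, and Section V discusses limitations.

## II. OPTIMIZATION MODEL AND ENHANCED REM

We use the model of [1]. There are $L$ links with capacities $c_l$. Source $s$ uses a nonempty set $L(s)$ of links, with indicator vector $R_s\in\mathbb R^L$, and $S(l)$ is the set of sources that use link $l$. The delay from $s$ to $l$ is $\tau_{sl}$ and that from $l$ to $s$ is $\tau_{ls}$, both nonnegative integers. Counting the update period, the round trip time between them is
$$n_{ls}=\tau_{sl}+\tau_{ls}+1.$$

Source $s$ has an increasing $C^2$ utility $U_s$ with $U_s''<0$. Its rate, and the aggregate rate at link $l$, are
$$x_s(t)=U_s'^{-1}\Big(\sum_{l\in L(s)}p_l(t-\tau_{ls})\Big),\qquad x^l(t)=\sum_{s\in S(l)}x_s(t-\tau_{sl}).$$
While prices $p_l$ and backlogs $b_l$ are positive, they evolve as follows.

**Enhanced REM**
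$$p_l(t+1)=\sum_{k=1}^M\mu_{lk}\,p_l(t+1-k)+\gamma_l\big(x^l(t)-c_l\big)\tag{1}$$
$$b_l(t+1)=b_l(t)+x^l(t)-c_l\tag{2}$$

Here $\gamma_l>0$ and $\sum_k\mu_{lk}=1$. Our $\mu_{lk}$ is $\mu_l(k-1)$ in [1]. The *memory* $M$ is any positive integer. We call the weights *convex* if they are nonnegative. Marking noise is ignored.

Let $\nu_{lj}=\sum_{k>j}\mu_{lk}$. By (1–2) the quantity
$$\sum_{j=0}^{M-1}\nu_{lj}\,p_l(t-j)-\gamma_lb_l(t)\tag{3}$$
is constant in time. Original REM has $M=1$ and sets this constant to zero. We set it to zero as well, so that a link computes its price from its backlog and its past prices. In equilibrium we then have
$$b_l^*=B_l\,p_l^*,\qquad B_l=\frac{m_l}{\gamma_l},\qquad m_l=\sum_kk\mu_{lk}.\tag{4}$$
Whatever the constant in (3), $B_l$ is the backlog added per unit rise in the equilibrium price. Our bounds on $B=\operatorname{diag}(B_l)$ therefore do not depend on this normalization.

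We assume throughout that all $p_l^*>0$, that no source is at a rate limit in equilibrium, and that the $R_s$ span $\mathbb R^L$. Put $q_s=R_s^Tp^*$ and $\beta_s=-1/U_s''(x_s^*)$, and define
$$Y_l=\sum_{s\in S(l)}\beta_sq_s,\qquad V_l=\sum_{s\in S(l)}\beta_sq_s\,n_{ls}.$$
For logarithmic utilities $U_s=a_s\log x_s$ we have $\beta_sq_s=x_s^*$. Then $Y_l=c_l$, and $V_l$ is the *bandwidth–delay product* of link $l$. For other utilities each source's contribution is multiplied by its price elasticity.

## III. LIMITS OF PRICE AVERAGING

### A. Linearized system

Let $w$ denote the unit delay, and define
$$\psi_l(w)=1-\sum_k\mu_{lk}w^k,\qquad [A(w)]_{ll'}=\sum_{s\in S(l)\cap S(l')}\beta_s\,w^{\tau_{sl}+\tau_{l's}+1}.$$
The nonzero poles of (1), linearized at $p^*$, are the reciprocals of the zeros of $\det P(w)$, where
$$P(w)=\operatorname{diag}\big(\psi_l(w)/\gamma_l\big)+A(w).$$
We say that the system is *stable* if $\det P(w)\ne0$ for $|w|\le1$. The matrix $A:=A(1)=\sum_s\beta_sR_sR_s^T$ is positive definite, written $A\succ0$. Let $N$ be the highest power of $w$ in $A(w)$. This is the memory used in [1].

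The network has *uniform delay* $n$ if there are integers $\phi_l$ such that
$$\tau_{sl}+\tau_{l's}+1=n+\phi_l-\phi_{l'}\qquad\text{for all }s\text{ and all }l,l'\in L(s).$$
This holds for a single link, or for links in tandem, when every round trip time is $n$. A similarity by $\operatorname{diag}(w^{\phi_l})$ then replaces $A(w)$ by $w^nA$ without changing $\det P$.

Suppose in addition that all links use the same weights $\mu_k$, with polynomial $\psi$ and mean lag $m$. Their stepsizes may differ. Then $\det P$ is a positive constant times the product of the polynomials
$$F_g(w)=\psi(w)+gw^n,\tag{5}$$
where $g$ runs over the eigenvalues of $\operatorname{diag}(\gamma_l)A$, all of which are positive.

### B. A polynomial inequality

If $F(w)=F(0)\prod_{j=1}^n(1-z_jw)$ is real and $F(1)\neq0$, logarithmic differentiation gives
$$\frac n2-\frac{F'(1)}{F(1)}=\sum_{j=1}^n\frac{1-|z_j|^2}{2|1-z_j|^2}.\tag{6}$$
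Hence a real polynomial of degree at most $n$ with no zero in the closed unit disc has $F'(1)/F(1)<n/2$. This is classical. It is related to the Erdős–Lax inequality [14] and, in control, to Truxal's formula for the velocity constant [15].

For (5) the degree bound deteriorates as the memory grows. The next theorem replaces it by a sign condition. Its proof uses an interpolation formula of the kind introduced by M. Riesz [16], with nodes chosen to depend on the polynomial.

*Theorem 1:* Let $n\ge1$, and let $F(w)=\sum_kf_kw^k$ be a real polynomial of any degree, with $f_0>0$ and $f_k\le0$ for all $k\notin\{0,n\}$. If $F$ has no zero in $|w|\le1$, then
$$F'(1)<\frac n2F(1).$$

*Proof:* *Step 1: choice of nodes.* The polynomial $F$ is positive on $[0,1]$. If $\omega^n=1$ and $0\le r\le1$, the sign condition gives
$$\operatorname{Re}F(r\omega)\ge F(r)>0.$$
Let $\Theta$ be the continuous argument of $F$ on the closed disc with $\Theta(0)=0$. Following the radius to $\omega$ shows that $|\Theta(\omega)|<\pi/2$.

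Thus $n\theta-\Theta(e^{i\theta})$ is within $\pi/2$ of $2\pi j$ at $\theta=2\pi j/n$. For each $j=0,\dots,n-1$ it therefore takes the value $(2j+1)\pi$ at some $\theta_j$ with
$$2\pi j<n\theta_j<2\pi(j+1).\tag{7}$$
At the node $w_j=e^{i\theta_j}$ we have
$$F(w_j)=-h_jw_j^n,\qquad h_j>0.\tag{8}$$

*Step 2: interpolation.* Let $Q(w)=\prod_j(w-w_j)$. For $0\le k\le n$ the function $w^k/((w-1)^2Q(w))$ is $O(|w|^{-2})$ at infinity, so its residues sum to zero. This gives
$$k-\frac{Q'(1)}{Q(1)}=\sum_jd_jw_j^k,\qquad d_j=\frac{-Q(1)}{(w_j-1)^2Q'(w_j)}.\tag{9}$$
Using $e^{ia}-e^{ib}=2ie^{i(a+b)/2}\sin\frac{a-b}2$, we find $d_j=-i\alpha_je^{-in\theta_j/2}$, where
$$\alpha_j=\frac{\prod_{j'}\sin(\theta_{j'}/2)}{2\sin^2(\theta_j/2)\prod_{j'\ne j}\sin\big((\theta_{j'}-\theta_j)/2\big)}.$$
By (7), both $\alpha_j$ and $\sin(n\theta_j/2)$ have sign $(-1)^j$. Hence
$$\lambda_j:=\operatorname{Re}(d_jw_j^n)=\alpha_j\sin(n\theta_j/2)>0.$$

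For every $k\ge0$ define
$$\sigma_k=\operatorname{Re}\sum_jd_jw_j^k=\sum_j\alpha_j\sin\big((k-\tfrac n2)\theta_j\big),\qquad \delta_k=k-\frac n2-\sigma_k.$$
Since $\operatorname{Re}\,(1-w_j)^{-1}=1/2$, the real part of $Q'(1)/Q(1)$ is $n/2$. So (9) says that $\delta_k=0$ for $0\le k\le n$. In particular $\sum_j\lambda_j=\sigma_n=n/2$.

*Step 3: the error beyond degree $n$ has one sign.* The formula for a difference of sines gives $\sigma_{k+n}-\sigma_k=2\sum_j\lambda_j\cos k\theta_j$. Therefore
$$\delta_{k+n}-\delta_k=2\sum_j\lambda_j(1-\cos k\theta_j)\ge0,\tag{10}$$
and $\delta_k\ge0$ for all $k$.

*Step 4: conclusion.* By (8),
$$\sum_kf_k\sigma_k=\operatorname{Re}\sum_jd_jF(w_j)=-\sum_jh_j\lambda_j<0.$$
It follows that
$$F'(1)-\frac n2F(1)=\sum_kf_k(\sigma_k+\delta_k)<\sum_{k>n}f_k\delta_k\le0.\tag{11}$$
This proves the theorem. ■

### C. Minimum backlog and optimal weights

Call convex weights *balanced* if
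$$\mu_k=0\ \text{ for }k>n,\qquad \mu_k=\mu_{n-k}\ \text{ for }0<k<n.$$
Examples are the flat average $\mu_1=\dots=\mu_n=1/n$ and the single weight $\mu_n=1$.

*Theorem 2:* Suppose the network has uniform delay $n$ and all links use the same convex weights, of any memory.

(a) If the system is stable, then
$$B\succ\frac n2A,\tag{12}$$
and consequently $\sum_lp_l^*b_l^*>\frac12\sum_lp_l^*V_l$. On a single link, $b^*>V/2$.

(b) For balanced weights, (12) is also sufficient for stability.

(c) For any other convex weights there is an $\varepsilon>0$, depending only on the weights and $n$, such that stability requires $B\succ(\frac n2+\varepsilon)A$.

*Proof:* (a) We have $F_g(1)=g$ and $F_g'(1)=gn-m$. Theorem 1 gives $g<2m/n$ for every eigenvalue $g$ of $\operatorname{diag}(\gamma_l)A$, which is equivalent to (12). Evaluate both quadratic forms at $p^*$ and use $n(Ap^*)_l=V_l$.

(b) Balanced weights have $2m/n=1+\mu_n$. Let $0<g<1+\mu_n$, and put $f=g-\mu_n$, so that $|f|<1$. Define
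$$K(w)=1+f-\sum_{k<n}\mu_kw^k.$$
This has no zero in the closed disc, because $\sum_{k<n}\mu_k=1-\mu_n<1+f$. The symmetry of the weights gives
$$(1+f)F_g(w)=K(w)+fw^nK(1/w).$$
On the unit circle the last term has modulus $|f||K(w)|<|K(w)|$. By Rouché's theorem, $F_g$ has no zero in the closed disc.

(c) Suppose $F_g$ has no zero in the closed disc for a sequence of values $g\to2m/n$. It suffices to show that the weights are balanced.

At the nodes of Theorem 1 we have $\psi(w_j)=-(g+h_j)w_j^n$. Since $\operatorname{Re}\psi\ge0$ on the circle, $\cos n\theta_j\le0$. The nodes thus lie in a fixed compact subset of the region (7).

For $k>n$, choose $u\in\{1,\dots,n\}$ congruent to $k$ modulo $n$. By (10),
$$\delta_k\ge2\lambda_0(1-\cos u\theta_0)>0.$$
By compactness, this is at least some $\delta>0$ that depends only on $n$. Now (11) gives $m-gn/2>\delta\sum_{k>n}\mu_k$. Letting $g\to2m/n$ shows that $\mu_k=0$ for $k>n$.

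The limit polynomial $F=F_{2m/n}$ therefore has degree at most $n$. It has no zero in the open disc by Hurwitz's theorem, and $F'(1)/F(1)=n/2$. By (6) it has $n$ zeros on the unit circle. Since it is real and $F(1)\ne0$, it satisfies $w^nF(1/w)=F(w)$. Hence $\mu_k=\mu_{n-k}$ for $0<k<n$. ■

Theorem 1 also limits the speed of convergence. Let $g_-$ and $g_+$ be the extreme eigenvalues of $\operatorname{diag}(\gamma_l)A$, and let $\kappa=g_+/g_-$. Let $\rho$ be the largest modulus of a pole.

*Corollary 1:* Under the hypotheses of Theorem 2, $\rho^n\ge(1-1/\kappa)^2$.

*Proof:* We may assume $\rho<1$. Take $1<r<1/\rho$. For $1\le t\le r$, Theorem 1 applied to $F_{g_+}(tw)$ gives $tF_{g_+}'(t)<\frac n2F_{g_+}(t)$. Integrating, we get $F_{g_+}(r)\le r^{n/2}g_+$. Since $F_{g_-}(r)>0$, we also have $F_{g_+}(r)>(g_+-g_-)r^n$. Hence $r^{-n/2}>1-1/\kappa$. Let $r\to1/\rho$. ■

The time constant $1/\ln(1/\rho)$ of a stable system is therefore at least $n(\kappa-1)/2$. Compare the rule $\mu_n=1$, which in effect waits a round trip between gradient steps. With stepsizes rescaled so that $g_-+g_+=2$, it has $\rho^n=(\kappa-1)/(\kappa+1)$ and a time constant of at most $n\kappa/2$. For a given $\kappa$, no common convex average improves on waiting by more than half a round trip.

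### D. General networks

We now allow arbitrary delays and let each link choose its own weights. The factor $1/2$ can still be approached. The construction adapts the pairing idea of [10], [11] to a network.

*Theorem 3:* For every network, all delays and every $\delta>0$, there are stepsizes and convex weights of memory at most $\max n_{ls}$ such that the system is stable and
$$b_l^*\le\big(\tfrac12+\delta\big)V_l\qquad\text{for all }l.$$

*Proof:* Fix $0<\varepsilon<1$ and $0<g<2$. Choose
$$\psi_l(w)=1-\varepsilon w-(1-\varepsilon)\sum_{s\in S(l)}\frac{\beta_sq_s}{Y_l}w^{n_{ls}},\qquad \gamma_l=\frac{(1-\varepsilon)g\,p_l^*}{Y_l}.$$
By (4), $b_l^*=\big(V_l+\varepsilon Y_l/(1-\varepsilon)\big)/g$, which tends to $V_l/2$ as $\varepsilon\to0$ and $g\to2$.

To prove stability, suppose $P(w)v=0$ with $|w|\le1$ and $v\ne0$. Put
$$u_s=\sum_{l\in L(s)}w^{\tau_{ls}}v_l,\qquad \xi=\frac{1-\varepsilon w}{1-\varepsilon}.$$
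Row $l$ of the equation reads
$$\xi v_l=\sum_{s\in S(l)}\frac{\beta_sq_s}{Y_l}\,w^{\tau_{sl}+1}\Big(w^{\tau_{ls}}v_l-\frac{gp_l^*}{q_s}u_s\Big).$$
Apply Jensen's inequality to the squared modulus, multiply by $Y_l/p_l^*$, and sum over $l$. With $W=\sum_lY_l|v_l|^2/p_l^*>0$, we obtain
$$|\xi|^2W\le\sum_s\beta_sq_s\sum_{l\in L(s)}\frac1{p_l^*}\Big|w^{\tau_{ls}}v_l-\frac{gp_l^*}{q_s}u_s\Big|^2\le W-g(2-g)\sum_s\beta_s|u_s|^2.$$
The last step expands the square and uses $\sum_{l\in L(s)}p_l^*=q_s$.

On the closed disc $|\xi|\ge1$, with equality only at $w=1$. So $w=1$ and $R_s^Tv=u_s=0$ for all $s$. The $R_s$ span $\mathbb R^L$, so $v=0$, a contradiction. ■

Theorems 2(a) and 3 answer our question. The infimum of the constants $C$ for which convex weights can achieve stability and $b_l^*\le CV_l$ at every link of every network is exactly $1/2$.

On particular networks, links with different weights can do better, as Section IV shows. The improvement is limited if reducing the stepsizes must preserve stability. We show this with Tannenbaum's conformal mapping method for gain margins [17].

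*Theorem 4:* Suppose every power of $w$ in $A(w)$ lies between $n\ge1$ and $N$. Let the links use any convex weights. If the system is stable with stepsizes $t\gamma_l$ for every $t\in(0,1]$, then
$$B\succ\frac{n^2}{11N}A.$$
Under uniform delay $n$, the conclusion holds with $N$ replaced by $n$.

*Proof:* The matrix $T(w)=\operatorname{diag}(\gamma_l/\psi_l(w))A(w)$ is holomorphic on $|w|<1$. By hypothesis it has no eigenvalue in $(-\infty,-1]$. The function $\Phi(z)=4z/(1-z)^2$ maps the open disc conformally onto the complement of that ray.

So $X(w)=\Phi^{-1}(T(w))$, defined by the holomorphic functional calculus, has spectral radius less than one, and $X(w)/w^n$ is holomorphic. The spectral radius of a holomorphic matrix function is subharmonic [18]. By the maximum principle, $X(w)$ has spectral radius at most $|w|^n$.

Take $r=e^{-1/N}$. Then $0<\psi_l(r)\le m_l/N$, and $A(r)\ge A/e$ entrywise. Thus $T(r)\ge(N/e)B^{-1}A$ entrywise. Comparing Perron eigenvalues gives
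$$\frac Ne\,\lambda_{\max}(B^{-1}A)\le\Phi(r^n)=\frac1{\sinh^2(n/2N)}\le\frac{4N^2}{n^2}.$$
The claim follows since $4e<11$. Under uniform delay, apply the same argument to $w^nA$. ■

### E. Signed weights

Finally we allow negative weights. Assume that marks return through the receiver, so that $n_{ls}=n_s$ for all $l\in L(s)$. The symmetric part of the derivative $A'(1)$ is then
$$H=\sum_s\beta_sn_sR_sR_s^T.$$

*Theorem 5:* Suppose $n_{ls}=n_s$, and allow real weights of memory $M$ that may differ between links.

(a) If $M\ge N$ and the system is stable, then
$$\operatorname{tr}\Big[A^{-1}\Big(B+\frac M2A-H\Big)\Big]>0.$$

(b) If $M\ge2$, every real diagonal $B$ with $B+\frac M2A-H\succ0$ is realized by a stable choice of weights and stepsizes.

*Proof:* (a) The polynomial $\det P$ has degree at most $LM$. Since $P(1)=A$ and $P'(1)=A'(1)-B$, its logarithmic derivative at $1$ is $\operatorname{tr}[A^{-1}(H-B)]$. By (6) this is less than $LM/2$.

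(b) Let $E(w)=(1+\eta w)^{M-2}$ with $0<\eta<1$, and put $h=1+E'(1)/E(1)$. As $\eta\to1$ we have $h\to M/2$. Fix $\eta$ so that $B+hA-H\succ0$. Choose
$$\gamma_l=\gamma,\qquad \psi_l(w)=(1-w)^2E(w)+\gamma B_l\,w(1-w).$$
These weights have memory $M$, sum to one, and satisfy $m_l/\gamma=B_l$. We claim that the system is stable for all small $\gamma$.

Otherwise there is a sequence $\gamma\to0$ with $P(w)v=0$, $|w|\le1$ and $\|v\|=1$. Then $(1-w)^2E(w)=O(\gamma)$. Since $E$ has no zero in the closed disc, $w\to1$. Also $w\ne1$, because $P(1)=A$.

Write $w=e^{-\zeta}$ with $\zeta\to0$. After conjugating if necessary and passing to a subsequence, we may assume that $0\le\arg\zeta\le\pi/2$ and that $v$ converges. Let $v^\dagger$ be the conjugate transpose, and put $a=v^\dagger Av>0$. Expanding $v^\dagger P(w)v=0$ gives
$$-\frac{E(1)}{\gamma a}\,\zeta^2=\exp\big(\chi\zeta+O(|\zeta|^2)\big),\qquad \chi=h+\frac{v^\dagger(B-A'(1))v}{a}.$$
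The limit of $\chi$ has positive real part, by the choice of $\eta$. Comparing arguments, we get
$$2\arg\zeta-\pi=\operatorname{Im}(\chi\zeta)+O(|\zeta|^2).$$
The right side tends to zero, so $\arg\zeta\to\pi/2$. The right side divided by $|\zeta|$ then tends to $\lim\operatorname{Re}\chi>0$. The left side is never positive, a contradiction. ■

*Corollary 2:* Allow real weights.

(a) On a single link with logarithmic utilities, any round trip times and memory $M\ge\max(2,\max_sn_s)$, a value $b^*=Bp^*$ is compatible with stability if and only if $b^*>V-Mc/2$.

(b) In any network with all $n_{ls}=n$, a stable design with $B=0$ exists if and only if $M>2n$.

*Proof:* For $L=1$ the two conditions of Theorem 5 coincide. Since $Hp^*=V$ and $Ap^*=c$, this gives (a).

In (b) we have $H=nA$, so Theorem 5(b) gives sufficiency. If $M\le2n$, pad the weights with zeros to memory $2n$. Since $N\le2n-1$, Theorem 5(a) applies and excludes $B=0$. ■

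When $B=0$, the equilibrium backlog is set by the constant in (3) alone. It can be held at any small positive level, independently of the price.

## IV. NUMERICAL EXAMPLES

### A. Single link

Without averaging, (5) has no zero in the closed disc exactly when $0<g<2\sin(\pi/(4n-2))$ [3]. The infimum of $b^*/V$ is then $1/\big(2n\sin(\pi/(4n-2))\big)$. Table I compares this with Theorem 2. As $n$ grows, the largest possible saving tends to $1-\pi/4$.

| Round trip time $n$ | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| No averaging | 0.500 | 0.539 | 0.576 | 0.605 | 0.637 |
| Best convex weights | 0.500 | 0.500 | 0.500 | 0.500 | 0.500 |
| Saving | 0% | 7.3% | 13.2% | 17.4% | 21.5% |

TABLE I. INFIMUM OF $b^*/V$ OVER STABLE DESIGNS

### B. Two links

Consider the network simulated in [1], with all three sources active. It has $\beta_s=1$, equal link prices and $V_l=17p_l^*$. By (4), the weights in Tables III and IV of [1] give $(B_1,B_2)=(24,22)$ and $(12,10)$, respectively. Theorem 3 gives stable designs that approach $(8.5,8.5)$.

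The next example shows that Theorem 2 needs common weights. Take two links of unit capacity with uniform delay $n=2$. One source crosses both links with equilibrium rate $1-\varepsilon$, and each link has a source of its own with rate $\varepsilon$. Choose logarithmic utilities so that both prices are one. Then $V_l=2$ and
$$A=\frac12\begin{bmatrix}1+\varepsilon&1-\varepsilon\\1-\varepsilon&1+\varepsilon\end{bmatrix}.$$

Let $\psi_1=1-w^2$, $\gamma_1=2.2$, $\psi_2=1-w$ and $\gamma_2=1.1$. Both backlogs equal $\frac5{11}V_l$. At $\varepsilon=0$,
$$\gamma_1\gamma_2\det P(w)=(1-w)(1+0.65w^2+0.55w^3).$$
The cubic $z^3+0.65z+0.55$ has one real root $z_0$, which lies in $(-0.6,-0.55)$. Its other roots have squared modulus $0.55/|z_0|<1$.

For small $\varepsilon>0$ we have $\det P(1)=\varepsilon>0$, so the simple zero at $w=1$ moves to the right. The system is therefore stable, with both backlogs below half the bandwidth–delay product.

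## V. CONCLUSION

We have determined how far price averaging can reduce the equilibrium backlog of REM. With convex weights the sharp worst-case level is half the bandwidth–delay product. Under uniform delay and common weights, a flat average over one round trip is already optimal, and any weight on older prices is strictly worse. With signed weights and a common round trip time, the standing queue can be removed exactly when the memory exceeds two round trips.

These results have limitations. Stability is that of the linearized system with constant delays and no marking noise, and the margin of stability vanishes as the sharp bounds are approached. We bound the equilibrium backlog and not its transient peak, so Table I is not directly comparable with the simulated buffer requirements in [1]. Finally, when links use different convex weights, we have not determined the smallest backlog for a given network, and we do not claim that the constant in Theorem 4 is sharp.
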